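# ALL-PASS OPTIMA IN FIXED-ORDER $H_\infty$-SYNTHESIS AND THE POLE PLACEMENT BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an $H_\infty$-optimal controller of fixed order makes every frequency active, in a way that survives perturbation of the plant. Consider plants with $n$ states, $p$ controls, $q$ measurements, at least $q$ disturbances, and at least $p$ regulated outputs, and controllers of order at most $k$. We prove that this happens on a nonempty open set of plants if and only if $n\le k(p+q-1)+pq$, the bound known from generic pole placement over the complex numbers. For $k\le n-2$ the open set can be chosen so that the fixed-order optimum is strictly worse than the full-order optimum. Beyond the bound, a generic plant has no all-pass closed loop with such a controller, optimal or not. Consequences for eigenvalue multiplicities in the bounded real lemma are discussed.

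**Key words.** $H_\infty$-synthesis, fixed-order control, all-pass system, active frequencies, eigenvalue optimization, pole placement

**AMS subject classifications.** 93B36, 93B27, 90C34, 90C22

## 1. Introduction

Nonsmooth methods for controller design treat the closed-loop $H_\infty$-norm as a maximum, over all frequencies, of maximum eigenvalue functions. They rely on a dichotomy going back to Boyd and Balakrishnan [4]. Either the maximum is attained at finitely many frequencies, or it is attained at all of them, in which case the closed loop is called *all-pass*. Apkarian, Noll, and Prot [2, section 9] formulate their spectral bundle method for the first case and report that the second is seldom met in practice.

When the controller order is unrestricted, however, flatness is a familiar feature of optimal designs. See Kwakernaak [10], Glover [7], and Helton and Merino [8]. In one-block problems an optimal controller of order at most $n-1$ exists, as shown by Limebeer and Hung [11]. Less is known about lower orders. In scalar rational approximation, Trefethen [17] found that optimal errors are often nearly flat. Systems with an exactly flat approximation error are constructed in [19], by fitting the system to the approximant. We know of no earlier result which tells for which orders exact flatness of an optimal closed loop is stable under perturbation of the data.

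Here we answer this question. The dividing line is

$$n\le n_*:=k(p+q-1)+pq. \tag{1}$$

Suppose (1) holds, and that there are at least $q$ disturbances and $p$ regulated outputs. We construct an open set of plants for which optimal controllers of order at most $k$ exist, and *all* of them produce all-pass closed loops. This includes static controllers as soon as $pq\ge n$. For $k\le n-2$ our controllers are strictly worse than those of full order, so their flatness is not inherited from the classical theory. If (1) fails, then, whatever the size of the performance channel, a generic plant has no all-pass closed loop with a controller of order at most $k$.

Condition (1) is also Rosenthal's criterion for generic pole placement by complex compensators [15, 16]. It compares the $k(p+q)+pq$ parameters of a controller with $n+k$ equations. In our setting this count is suggested by the codimension of singular pencils [18] and by the multiplicity bounds of semidefinite programming [1, 13]. A count proves neither direction. The equations have to be solved by a real, stabilizing, globally optimal controller. They also have to remain independent on closed loops, which in general form a thin subset of the systems of order $n+k$.

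Section 2 collects preliminaries. The open set is constructed in sections 3 and 4, and the converse is proved in sections 5 and 6. Section 7 draws consequences for the two formulations of synthesis used in [2], and section 8 gives examples.

**Notation.** We write $X^H$ for the conjugate transpose, $e_i$ for the coordinate vectors, $\mathbb T$ for the unit circle, and $\Pi_d$ for the real polynomials of degree at most $d$. The order of a rational matrix is its McMillan degree. Throughout, $n,p,q\ge1$, $k\ge0$, and $N=n+k$. For semialgebraic sets we refer to [3].

## 2. Elements from $H_\infty$-synthesis

A plant is a real system

$$P:\quad\begin{cases}\dot x=Ax+B_1w+B_2u,\\ z=C_1x+D_{11}w+D_{12}u,\\ y=C_2x+D_{21}w+D_{22}u,\end{cases}$$

with $x\in\mathbb R^n$, $w\in\mathbb R^{n_w}$, $z\in\mathbb R^{n_z}$, $u\in\mathbb R^p$, and $y\in\mathbb R^q$. We regard it as a point $(A,B,C,D)$ of a Euclidean space and denote the blocks of its transfer matrix by $P_{11},\dots,P_{22}$. A property is *generic* if it holds outside a proper algebraic subset. For semialgebraic properties this is the same as holding almost everywhere.

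A controller $u=Ky$ is a real proper rational matrix. It is *well posed* if $I-D_{22}K(\infty)$ is invertible, and *stabilizing* if the loop is also internally stable. The closed loop is

$$T=T(P,K)=P_{11}+P_{12}K(I-P_{22}K)^{-1}P_{21}.$$

We put

$$\gamma_k(P)=\inf\{\|T(P,K)\|_\infty: K\text{ stabilizing, of order}\le k\} \tag{2}$$

and $\gamma_*(P)=\inf_k\gamma_k(P)$. A controller attaining (2) is called *optimal*. Both values are upper semicontinuous in $P$, because a stabilizing controller also stabilizes nearby plants.

The substitution $\zeta=(1-s)/(1+s)$ preserves orders and maps the extended imaginary axis onto $\mathbb T$. Stable transfer matrices become real rational matrices without poles in the closed unit disk. They have realizations $D+\zeta C(I-\zeta A)^{-1}B$ in which $A$ has spectral radius less than one. We use this variable through section 4.

A point $\zeta\in\mathbb T$ is *active* if $\overline\sigma(T(\zeta))=\|T\|_\infty$. As in [2], $T$ is *all-pass* if every point is active. No condition is placed on the smaller singular values. We need the following quantitative form of the dichotomy in [4].

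LEMMA 1. *A stable $T$ of order at most $N$ with more than $N$ active points is all-pass.*

*Proof.* Let $\gamma=\|T\|_\infty$. We may assume $\gamma>0$. The rational function $\det(\gamma^2I-T(1/\zeta)^\top T(\zeta))$ has degree at most $2N$ and is nonnegative on $\mathbb T$. Its zeros on $\mathbb T$ are the active points, and they are at least double. It therefore vanishes identically. ∎

Let $K$ be stabilizing of order exactly $k$, with $\gamma=\|T\|_\infty>0$. A *peak* is a triple $(\zeta,w,z)$, where $\zeta\in\mathbb T$ and $w,z$ are complex unit vectors with $T(\zeta)w=\gamma z$. A *multiplier* is a conjugation invariant probability measure $\mu$ on the set of peaks such that

$$\int\operatorname{Re}\,z^H\dot T(\zeta)w\;d\mu=0 \tag{3}$$

for every derivative $\dot T$ obtained by varying a minimal realization of $K$. The *frequencies* of $\mu$ are the points $\zeta$ which occur in its support. They are all active.

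The norm is the maximum of $\operatorname{Re}z^HT(\zeta)w$ over a compact set, and the peaks are the maximizers. If $K$ is optimal, Danskin's theorem and separation therefore give a measure satisfying (3). Averaging it with its conjugate gives a multiplier.

## 3. A model plant

In this section we assume $k+1\le n\le n_*$, $p\le q$, $n_w\ge q$, and $n_z\ge p$. We build a plant around a Carathéodory–Fejér problem, in such a way that every multiplier needs more than $N$ frequencies.

Write

$$n=p_0(k+1)+m,\qquad 1\le p_0\le p,\qquad 0\le m\le(q-1)(k+p_0), \tag{4}$$

with $m\ge1$ whenever $n\ge k+2$. For $n=k+1$ take $p_0=1$. Otherwise (1) forces $q\ge2$, and we take $p_0=\min\{p,\lfloor(n-1)/(k+1)\rfloor\}$. If $p_0<p$, then $m\le k+1$. If $p_0=p$, the upper bound on $m$ is just (1).

Choose distinct $\alpha_1,\dots,\alpha_k\in(0,1)$ and put

$$\psi(\zeta)=\prod_{i=1}^k(1-\alpha_i\zeta),\qquad \beta(\zeta)=\prod_{i=1}^k\frac{\zeta-\alpha_i}{1-\alpha_i\zeta}.$$

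On $\mathbb T$ we have

$$|\beta|=1,\qquad \overline\beta\,|\psi|^2=\zeta^{-k}\psi^2. \tag{5}$$

Define a polynomial vector of length $p$ and a function space by

$$a=\big(1,\zeta^{k+1},\dots,\zeta^{(p_0-1)(k+1)},0,\dots,0\big)^\top,\qquad \mathcal E=\Pi_k/\psi+\sum_{i=2}^{p_0}\mathbb Ra_i .$$

Then $\dim\mathcal E=k+p_0$. A nonzero element of $\mathcal E$ has finitely many zeros, so evaluations on any infinite subset of $(-\infty,-1)$ span its dual. By (4) we can thus choose disjoint, possibly empty, sets $\Lambda_1,\dots,\Lambda_{q-1}\subset(-\infty,-1)$, with $m$ points in total, such that each evaluation map $\mathcal E\to\mathbb R^{\Lambda_l}$ is onto. Define $b=(b_1,\dots,b_q)^\top$ by

$$b_l(\zeta)=\prod_{\xi\in\Lambda_1\cup\dots\cup\Lambda_{l-1}}(\zeta-\xi).$$

The polynomial $b_q$ has degree $m$, is coprime to $\psi$, and has no zero in the closed disk.

Interpolation at the roots of $\psi$ gives a function $g=\pi_0/\psi$, with $\deg\pi_0<k$, such that

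$$\varphi:=\beta-\zeta^{k+1}b_qg$$

is a polynomial, necessarily of degree at most $k+m$. The function $g$ has the same $k$ poles as $\beta$. For $k=0$ we have $g=0$ and $\varphi=1$.

For $\epsilon\in\mathbb R$ let $P^\epsilon$ be the plant

$$z_1=(\varphi+\epsilon\zeta^{k+1})w_q+\zeta^{k+1}a^\top u,\qquad z_i=u_i\ \ (2\le i\le p),\qquad y=bw_q+\sum_{l<q}e_lw_l .$$

Any further inputs $w_l$ are unused, and any further outputs $z_i$ are zero. A chain of $m$ states produces $\zeta w_q,\dots,\zeta^mw_q$. From these signals and the inputs, $z_1$ is obtained by a row of polynomials of degree at most $p_0(k+1)$, which takes another $p_0(k+1)$ states. Thus $P^\epsilon$ has a stable realization with $n$ states, depending continuously on $\epsilon$.

Since $P^\epsilon_{22}=0$, the stabilizing controllers are the stable ones. For $2\le i\le p$ and $l<q$ the closed-loop entries are

$$\begin{aligned}T_{1q}&=\varphi+\zeta^{k+1}(\epsilon+a^\top Kb),&\qquad T_{1l}&=\zeta^{k+1}a^\top Ke_l,\\ T_{iq}&=e_i^\top Kb,& T_{il}&=K_{il}.\end{aligned} \tag{6}$$

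LEMMA 2. *We have $\gamma_*(P^\epsilon)=1$, attained by $K^\epsilon=(g-\epsilon/b_q)e_1e_q^\top$. If a stable $K$ of order at most $k$ attains this value, then its first $p_0$ rows are those of $K^\epsilon$. Moreover, $T_{1q}=\beta$, and the other entries in row $1$ and column $q$ of $T$ vanish.*

*Proof.* (i) For every stable $K$, the difference $T_{1q}-\beta$ is divisible by $\zeta^{k+1}$. By (5), the function $(T_{1q}-\beta)\overline\beta|\psi|^2$ has mean zero on $\mathbb T$. In other words,

$$\int_{\mathbb T}T_{1q}\overline\beta\,|\psi|^2=\int_{\mathbb T}|\psi|^2 .$$

Hence $\|T\|_\infty\ge1$, and equality forces $T_{1q}=\beta$. As $|\beta|=1$, the rest of that row and column must then vanish. The stable controller $K^\epsilon$ gives $T=\beta e_1e_q^\top$.

(ii) Let $K$ of order at most $k$ attain the value 1. Over a common denominator, the numerators of its entries have degree at most $k$. The exponents in $a$ are $k+1$ apart, so $a^\top Ke_l=0$ implies $K_{il}=0$ for $i\le p_0$ and $l<q$. Now $T_{iq}=0$ gives $K_{iq}=0$ for $2\le i\le p_0$. Finally, $T_{1q}=\beta$ gives $K_{1q}=g-\epsilon/b_q$. ∎

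In particular, $\gamma_k(P^0)=1$, and every optimal controller for $P^0$ has order exactly $k$.

LEMMA 3. *Let $K$ be optimal for $P^0$. For every $\pi\in\Pi_{N-1}$, some variation of a minimal realization of $K$ satisfies $a^\top\dot Kb=\pi/\psi^2$.*

*Proof.* (i) A minimal realization $(A_K,B_K,C_K,D_K)$ contains a minimal realization of the entry $K_{1q}=g$. By Lemma 2 and minimality, columns $l<q$ of $B_K$ and rows $2,\dots,p_0$ of $C_K$ are zero. Vary these columns and rows, the matrix $D_K$, and the realization of $g$. For $2\le i\le p_0$ and $l<q$ we obtain, independently, arbitrary

$$\dot K_{1q}\in\Pi_{2k}/\psi^2,\qquad \dot K_{1l},\ \dot K_{iq}\in\Pi_k/\psi,\qquad \dot K_{il}\in\mathbb R .$$

The first assertion uses the quotient rule and coprimeness of $\pi_0$ and $\psi$. Rows beyond $p_0$ do not enter $a^\top\dot Kb$.

(ii) For $l<q$, the function $a^\top\dot Ke_l$ thus ranges over $\mathcal E$. For the last column, $\psi^2a^\top\dot Ke_q$ ranges over

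$$\Pi_{2k}+\sum_{i=2}^{p_0}\zeta^{(i-1)(k+1)}\psi\,\Pi_k=\Pi_{N-1-m}.$$

Equality holds because the left side contains a polynomial of every degree up to $(p_0-1)(k+1)+2k=N-1-m$. The last column therefore contributes to $a^\top\dot Kb$ exactly those elements of $\Pi_{N-1}/\psi^2$ which vanish on all the $\Lambda_l$.

Column $l<q$ contributes $b_l\mathcal E\subset\Pi_{N-1}/\psi^2$. These functions vanish on $\Lambda_1,\dots,\Lambda_{l-1}$ and take arbitrary values on $\Lambda_l$. We may therefore match $\pi/\psi^2$ on $\Lambda_1,\Lambda_2,\dots$ in turn and let the last column supply the remainder. ∎

LEMMA 4. *At an optimal controller for $P^0$, every multiplier has at least $N+1$ frequencies.*

*Proof.* (i) Multiply the rows of $C_K$ and $D_K$ beyond $p_0$ by $1-t$. By (6) and Lemma 2, the derivative at $t=0$ is $\dot T=-(T-\beta e_1e_q^\top)$. At a peak we have $Tw=z$ and $z_1=\beta w_q$, so $z^H\dot Tw=|z_1|^2-1$. By (3), $|z_1|=|w_q|=1$ almost everywhere. For every variation we then have $z^H\dot Tw=\overline\beta\,\dot T_{1q}$ almost everywhere.

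(ii) For the variations in Lemma 3, formulas (5) and (6) give $\overline\beta\,\dot T_{1q}=\zeta\pi/|\psi|^2$. Let $\mu'$ be the image of $|\psi|^{-2}\mu$ on $\mathbb T$. From (3) and conjugation invariance,

$$\int\zeta^l\,d\mu'=0,\qquad 1\le|l|\le N.$$

Every nonzero complex polynomial $h=\sum_{l\le N}h_l\zeta^l$ therefore satisfies

$$\int|h|^2d\mu'=\mu'(\mathbb T)\sum_l|h_l|^2>0.$$

No such polynomial vanishes on the support of $\mu'$, so that support has more than $N$ points. ∎

## 4. Persistence of all-pass optima

Before perturbing the plant, we have to prevent minimizing sequences from escaping to infinity or to the boundary of the stabilizing set.

LEMMA 5. *There is an open neighborhood $\mathcal V$ of $P^0$ on which every $\gamma_\kappa$, $\kappa\ge k$, is attained and continuous. Suppose $P_i\to P^0$ and $K_i$ attains $\gamma_k(P_i)$. Then, along a subsequence, the $K_i$ have order $k$, and suitable minimal realizations converge to a minimal realization of an optimal controller for $P^0$.*

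*Proof.* (i) Plants near $P^0$ are stable and satisfy $\|T(P,K^0)\|_\infty<2$. For a stabilizing $K$, the matrix $Q=K(I-P_{22}K)^{-1}$ is stable, and

$$T=P_{11}+P_{12}QP_{21},\qquad K=Q(I+P_{22}Q)^{-1}. \tag{7}$$

The leading square blocks of $P^0_{12}$ and $P^0_{21}$ have determinants $\zeta^{k+1}$ and $b_q$, which do not vanish on $\mathbb T$. Hence there is $c>0$ such that, near $P^0$, the bound $\|T\|_\infty\le2$ implies $\|Q\|_\infty\le c/2$.

Choose $\mathcal V$ so that also $\|P_{22}\|_\infty<1/c$. Then every stabilizing $K$ with $\|T\|_\infty\le2$ is stable and has $\|K\|_\infty\le c$. Conversely, every stable $K$ with $\|K\|_\infty\le c$ is stabilizing by the small gain theorem.

(ii) Let $P_i\to P$ in $\mathcal V$, and let $K_i$ be stable of order at most $\kappa$, with $\|K_i\|_\infty\le c$. By Montel's theorem a subsequence converges, locally uniformly in the open disk, to some $K$ bounded by $c$. The Hankel matrix of the Taylor coefficients of $K$ has rank at most $\kappa$. So $K$ is rational of order at most $\kappa$, and it is stable because it is bounded. Pointwise convergence in the disk gives

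$$\|T(P,K)\|_\infty\le\liminf\|T(P_i,K_i)\|_\infty .$$

This proves attainment and lower semicontinuity, and hence continuity.

(iii) In the situation of the second assertion, the limit $K$ is optimal for $P^0$ and so has order exactly $k$. A nonzero $k\times k$ Hankel minor of $K$ is then nonzero for $K_i$ with $i$ large. The realizations constructed from this minor converge. ∎

THEOREM 6. *Suppose $n\le n_*$, $n_w\ge q$, and $n_z\ge p$. There is a nonempty open set $\mathcal U$ of plants such that every $P\in\mathcal U$ has the following properties.*

(a) *The value $\gamma_k(P)$ is positive and attained, and every optimal controller gives an all-pass closed loop.*

(b) *If $k\le n-1$, every optimal controller has order $k$, and each of its multipliers has at least $n+k+1$ frequencies.*

(c) *If $k\le n-2$, then $\gamma_k(P)>\gamma_*(P)$.*

*Proof.* Transposing plant and controller preserves all assertions, so we may assume $p\le q$.

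(i) Let $k\le n-1$. By Lemma 5, for $P$ near $P^0$ the value $\gamma_k(P)$ is positive and attained, and optimal controllers have order $k$. Suppose there were $P_i\to P^0$, optimal $K_i$, and multipliers $\mu_i$ with at most $N$ frequencies.

Pass to a subsequence along which the realizations converge as in Lemma 5, the $\mu_i$ converge weakly, and their frequency sets converge. The closed loops and their derivatives converge uniformly on $\mathbb T$. The limit measure is therefore a multiplier at an optimal controller for $P^0$. It has at most $N$ frequencies, contradicting Lemma 4.

So (b) holds on an open neighborhood of $P^0$. Every optimal controller has a multiplier, and Lemma 1 gives (a).

(ii) Let $k\le n-2$, so that $m\ge1$. Choose $\epsilon\ne0$ with $P^\epsilon$ in the neighborhood just found. The function $g-\epsilon/b_q$ has order $k+m>k$. Lemma 2 and attainment imply

$$\gamma_k(P^\epsilon)>1=\gamma_*(P^\epsilon).$$

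This gap persists near $P^\epsilon$, since $\gamma_k$ is continuous and $\gamma_*$ is upper semicontinuous. We take for $\mathcal U$ a small neighborhood of $P^\epsilon$.

(iii) For $k\ge n$ we use the classical flatness argument; cf. [8]. Take the model plant $P^0$ built for order $n-1$. On $\mathbb T$ there is a continuous matrix $Q_\zeta$, with $Q_{\overline\zeta}=\overline{Q_\zeta}$, such that $P^0_{11}+P^0_{12}Q_\zeta P^0_{21}=0$. By Lemmas 2 and 5, for $P$ near $P^0$ the value $\gamma_k(P)$ is attained and

$$\max_{\zeta\in\mathbb T}\overline\sigma(P_{11}+P_{12}Q_\zeta P_{21})<\tfrac12<\gamma_k(P).$$

Every level above $\gamma_*(P)$ is achieved by a controller of order at most $n$; see [6]. Hence $\gamma_k(P)=\gamma_*(P)$.

Suppose an optimal controller, with parameter $Q$ in (7), had finitely many active points. Choose a real polynomial matrix $\widetilde Q$ equal to $Q_\zeta$ at these points. For small $t>0$, the parameter $(1-t)Q+t\widetilde Q$ defines a stabilizing controller. It lowers the gain near the active points, and elsewhere the gain stays below $\gamma_k(P)$. This contradicts $\gamma_k(P)=\gamma_*(P)$. By Lemma 1 the closed loop is all-pass. ∎

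## 5. Graphs and flags

We turn to the converse and return to the variable $s$. The dimensions $n_w,n_z\ge1$ are now arbitrary, and stability plays no role.

Let $U$ be the space of pairs $(w,z)$ and $V$ the space of pairs $(u,y)$, with entries in $\mathbb C(s)$. Let $\mathcal P\subset U\oplus V$ be the graph of the plant, and $\mathcal K\subset V$ that of a well-posed controller. Put

$$R=\mathcal P\cap(U\oplus\mathcal K),\qquad S_-=\mathcal P\cap U,\qquad S=\operatorname{pr}_UR,\qquad S_+=\operatorname{pr}_U\mathcal P .$$

Then $S_-\subset S\subset S_+$ is a flag, and $S$ is the graph of $T$.

Write $X^\sim(s)=X(-s)^\top$. For $\gamma>0$ the form

$$\langle(w,z),(w',z')\rangle=z^\sim z'-\gamma^2w^\sim w'$$

on $U$ is nondegenerate, and it is Hermitian with respect to the involution $s\mapsto-s$. Put $L=S\cap S^\perp$ and $r=\dim L$. Then $r$ is the nullity of $T^\sim T-\gamma^2I$. Equivalently, it is the multiplicity of $\gamma$ as a singular value of $T(j\omega)$ for all but finitely many $\omega$. In particular, $r\le\min\{n_w,n_z\}$.

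We call a plant *regular* if it is minimal, $P_{12}$ and $P_{21}$ have maximal rank over $\mathbb C(s)$, and the form is nondegenerate on $S_-$ and on $S_+$ for every $\gamma>0$.

LEMMA 7. *A generic plant is regular.*

*Proof.* Regularity is semialgebraic, and only nondegeneracy needs proof. If $n_w\le q$, then generically $S_-=0$. Otherwise fix $D$ such that $D_{21}$ has full row rank and the positive singular values of $D_{11}|_{\ker D_{21}}$ are simple. Degeneracy of $S_-=\{(w,P_{11}w):P_{21}w=0\}$ means

$$\det\begin{bmatrix}P_{11}^\sim P_{11}-\gamma^2I&P_{21}^\sim\\P_{21}&0\end{bmatrix}\equiv0 .$$

Evaluation at infinity shows that $\gamma$ is one of those finitely many singular values. Let $w_0,z_0$ be its singular vectors. The determinant at $s=0$ is a rational function of $(A,B,C)$. It is nonzero for $P_{21}=D_{21}$ and $P_{11}=D_{11}+\epsilon z_0w_0^\top/(s+1)$ with small $\epsilon>0$. Hence it is nonzero almost everywhere, and Fubini's theorem settles the case of $S_-$.

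Finally, $S_+^\perp=\{(\gamma^{-2}P_{11}^\sim z,z):P_{12}^\sim z=0\}$. Its nondegeneracy is the condition just treated, applied to the transposed plant. ∎

A *variation* of a subspace $F\subset U$ is a linear map $\delta F:F\to U/F$, and likewise in the other spaces. An endomorphism $Y$ induces the variation $Y|_F$ modulo $F$. For a regular plant, a variation $(\delta\mathcal P,\delta\mathcal K)$ determines variations of $R$ and of the flag. If $Y$ induces $\delta S$, we put

$$h_Y(x,x')=\langle Yx,x'\rangle+\langle x,Yx'\rangle . \tag{8}$$

The restriction of $h_Y$ to $L\times L$ depends only on $\delta S$. The next lemma says that when this restriction vanishes, the variation comes from a symmetry of the problem.

LEMMA 8. *Let $P$ be regular, and let $(\delta\mathcal P,\delta\mathcal K)$ be a variation for which (8) vanishes on $L\times L$. Then it is induced by endomorphisms $Y_0$ of $U$ and $Z$ of $V$ such that $h_{Y_0}=0$ on $U\times U$.*

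*Proof.* (i) Put $V_-=\mathcal P\cap V$ and $V_+=\operatorname{pr}_V\mathcal P$. Well-posedness gives $\mathcal K\cap V_-=0$ and $\mathcal K+V_+=V$. Let $\mathcal O$ be the set of all pairs of subspaces, of the given dimensions, which satisfy these two conditions and have $\dim S_-$ minimal and $\dim S_+$ maximal. It is open and invariant under $GL(U)\times GL(V)$.

For a pair in $\mathcal O$, put $\mathcal K_0=\mathcal K\cap V_+$. Choose a complement $V_0\supset\mathcal K_0$ of $V_-$ in $V_+$, and a complement $V_1$ of $\mathcal K_0$ in $\mathcal K$. Then

$$V=V_-\oplus V_0\oplus V_1,\qquad \mathcal P=V_-\oplus\{(x,\ell x):x\in S_+\},\qquad \mathcal K=\ell(S)\oplus V_1,$$

where $\ell:S_+\to V_0$ is onto with kernel $S_-$. Two pairs with the same flag therefore differ by an element of $GL(V)$.

This argument is valid over the algebraic closure of $\mathbb C(s)$. The map from $\mathcal O$ to flags is thus an equivariant map of homogeneous spaces whose fibers are the $GL(V)$-orbits. In characteristic zero, it follows that a variation which does not move the flag is induced by some $Z$.

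(ii) Choose $Y$ inducing the given variation of the whole flag. By (i), it suffices to find an endomorphism $W$ which preserves the flag and has $h_W=h_Y$. We can then take $Y_0=Y-W$.

Choose a basis $(x_i)$ of $U$ adapted both to $S_-\subset S\subset S_+$ and to $S_+^\perp\subset S^\perp\subset S_-^\perp$. The entries $c_{il}=\langle x_i,Wx_l\rangle$ determine $W$ and may be prescribed freely. Call $(i,l)$ *forbidden* if $x_i\in F^\perp$ and $x_l\in F$ for some member $F$ of the first flag. We have to solve

$$c_{il}+c_{li}^\sim=h_Y(x_i,x_l),\qquad c_{il}=0\ \text{ for forbidden }(i,l).$$

An obstruction can arise only when $(i,l)$ and $(l,i)$ are both forbidden, say by $F$ and $F'$. By symmetry assume $F\subset F'$. Then $x_l\in F\cap F'^\perp$, so both $F$ and $F'$ are degenerate. Regularity gives $F=F'=S$. Hence $x_i,x_l\in L$, and $h_Y(x_i,x_l)=0$, as required. ∎

## 6. Dimension count

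Following Martin and Hermann [12], we view the subspaces above as subbundles of trivial bundles on the projective line, and keep the same symbols. We use three standard facts.

- A subspace whose minimal polynomial basis has degrees $\nu_i$ defines the bundle $\bigoplus\mathcal O(-\nu_i)$. The graph of a rational matrix of order $\delta$ has degree $-\delta$. See [5, 12].
- The Euler characteristic $\chi=\dim H^0-\dim H^1$ is additive in exact sequences of coherent sheaves. It equals degree plus rank for a bundle, and length for a torsion sheaf.
- If $\mathcal A\to\mathcal F$ has torsion cokernel and $H^1(\mathcal A)=0$, then $H^1(\mathcal F)=0$.

Applying the last fact to infinitesimal symmetries is an idea from the theory of free rational curves [9, section II.3]. Our form (8) is linear in $Y$ only over functions of $s^2$. We therefore work on open sets invariant under $s\mapsto-s$, that is, we push sheaves forward to the line with coordinate $s^2$. This changes neither cohomology nor lengths.

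The variations without poles form the bundle

$$\mathcal T=\mathcal Hom(\mathcal P,(U\oplus V)/\mathcal P)\oplus\mathcal Hom(\mathcal K,V/\mathcal K).$$

Let $\mathcal T_1\subset\mathcal T$ be the subsheaf where $\delta R$ has no poles, and $\mathcal T_2\subset\mathcal T_1$ the subsheaf where $\delta S$ has none either.

Let $S^\dagger$ be the dual of the pullback of $S$ by $s\mapsto-s$. The Gram map $H:S\to S^\dagger$, $x\mapsto\langle\cdot,x\rangle$, has kernel $L$. Denote its cokernel by $\mathcal C$. Lifting $\delta S$ locally to a map $Y:S\to U$, define

$$\Phi:\mathcal T_2\to\mathcal Hom(L,\mathcal C),\qquad \Phi(\delta\mathcal P,\delta\mathcal K)\,x=h_Y(\cdot,x)\bmod\operatorname{im}H .$$

This does not depend on the lift. We put $\mathcal T_3=\ker\Phi$.

PROPOSITION 9. *Let $P$ be regular, let $K$ be well posed of order $k$, and let $r\ge1$. Then*

$$\dim H^0(\mathcal T_3)\le\chi(\mathcal T)-rN-\tfrac12r(r+1).$$

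*Proof.* (i) Let $\mathcal A$ be the sheaf of pairs $(Y_0,Z)$ of endomorphisms without poles, with $h_{Y_0}=0$. Taking the skew-adjoint part is a projection, so $\mathcal A$ is a direct summand of the push-forward of a trivial bundle. Hence $H^1(\mathcal A)=0$. These pairs induce sections of $\mathcal T_3$, and by Lemma 8 the map $\mathcal A\to\mathcal T_3$ has torsion cokernel. Therefore $H^1(\mathcal T_3)=0$, and

$$\dim H^0(\mathcal T_3)=\chi(\mathcal T)-\chi(\mathcal T/\mathcal T_1)-\chi(\mathcal T_1/\mathcal T_2)-\chi(\operatorname{im}\Phi). \tag{9}$$

The first two quotients are torsion sheaves. We estimate the three terms in turn.

(ii) The natural map $M:\mathcal P\to V/\mathcal K$ has as its kernel the subbundle $R$, of rank $n_w$. Its cokernel is torsion, of length $\ell_1$, say. Thus $\deg R=-N+\ell_1$.

Take $\delta\mathcal K=0$, and let $\delta\mathcal P$ be induced by an arbitrary local map $Y:\mathcal P\to U\oplus V$. For $x\in R$ we have $\delta R(x)=Yx+x'$, where $x'$ is a rational section of $\mathcal P$ with $Mx'=-\operatorname{pr}_VYx$ modulo $\mathcal K$. So $\delta R$ has no poles precisely when $Y$ induces the zero map $R\to\operatorname{coker}M$. Every local map $R\to\operatorname{coker}M$ arises from some $Y$. Hence

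$$\chi(\mathcal T/\mathcal T_1)\ge n_w\ell_1\ge r\ell_1 .$$

(iii) The projection $R\to S$ is injective, with torsion cokernel of length $\ell_2$, say. Thus $\deg S=-N_0$, where $N_0=N-\ell_1-\ell_2$.

Take $\delta\mathcal K=0$, and let $\delta\mathcal P$ be induced by a local map $Y:U\oplus V\to U$. Such a map preserves $U\oplus\mathcal K$. It therefore induces $\delta R$, and the variation lies in $\mathcal T_1$. The resulting $\delta S$ is an arbitrary section of $\mathcal Hom(R,U/S)$. This sheaf contains $\mathcal Hom(S,U/S)$ with colength $n_z\ell_2$. Hence

$$\chi(\mathcal T_1/\mathcal T_2)\ge n_z\ell_2\ge r\ell_2,$$

and the map $\mathcal T_2\to\mathcal Hom(S,U/S)$ is onto.

(iv) Let $L\cong\bigoplus_{i=1}^r\mathcal O(-\nu_i)$ and $\nu=\sum\nu_i$. Then $\deg\mathcal C=2N_0-\nu$. The torsion-free quotient of $\mathcal C$ is $L^\dagger$, of degree $\nu$. The torsion part $\mathcal C_0$ therefore has length $2(N_0-\nu)$. In particular, $\nu\le N_0$.

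By (iii), the local map $Y:S\to U$ in the definition of $\Phi$ is arbitrary. As $S$ is a subbundle and the form on $U$ is constant and nondegenerate, $h_Y$ is an arbitrary Hermitian form on $S$ without poles. Split $S=L\oplus S'$ locally. Then $H=0\oplus H'$ and $\mathcal C_0=\operatorname{coker}H'$. The blocks of $h_Y$ on $L\times L$ and $S'\times L$ are independent, so there is an exact sequence

$$0\to\mathcal Hom(L,\mathcal C_0)\to\operatorname{im}\Phi\to\mathcal Herm(L)\to0,$$

where $\mathcal Herm(L)$ is the sheaf of Hermitian forms on $L$.

This sheaf is a direct summand of the push-forward of $\bigoplus_{i,l}\mathcal O(\nu_i+\nu_l)$, so its $H^1$ vanishes. Its global sections are the polynomial matrices $h=h^\sim$ with $\deg h_{il}\le\nu_i+\nu_l$. They form a space of dimension

$$\sum_i(\nu_i+1)+\sum_{i<l}(\nu_i+\nu_l+1)=r\nu+\tfrac12r(r+1).$$

Consequently,

$$\chi(\operatorname{im}\Phi)=2r(N_0-\nu)+r\nu+\tfrac12r(r+1)\ge rN_0+\tfrac12r(r+1).$$

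Substituting the three estimates in (9) proves the claim. ∎

THEOREM 10. *Fix $k\ge0$ and $r\ge1$. For a generic plant, consider the pairs $(K,\gamma)$ in which $K$ is well posed of order $k$, and $\gamma>0$ is a singular value of $T(j\omega)$ of multiplicity at least $r$ for all but finitely many $\omega$. They form a semialgebraic set of dimension at most*

$$k(p+q)+pq+1-r(n+k)-\tfrac12r(r+1). \tag{10}$$

*If this number is negative, the set is empty.*

*Proof.* (i) The real proper $a\times b$ matrices of order $\delta$ form a semialgebraic manifold of dimension $\delta(a+b)+ab$; see [16, section 2.1]. This is also the Euler characteristic of the corresponding summand of $\mathcal T$. If $\mathcal M$ denotes the manifold of plant transfer matrices of order $n$, then

$$\chi(\mathcal T)=\dim\mathcal M+k(p+q)+pq.$$

(ii) Since (10) decreases with $r$, it suffices to treat the triples $(P,K,\gamma)$ with $P\in\mathcal M$ regular and $\dim L=r$. By semialgebraic selection and stratification, they form finitely many manifolds on which $\mathcal P,\mathcal K,R,S,L$ have minimal polynomial bases with fixed degrees and smooth coefficients.

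Take a tangent vector to one of these manifolds with $\dot\gamma=0$. Minimal bases are frames at all finite points, and also at infinity after scaling their columns by powers of $s$. Differentiating them shows that $\delta\mathcal P,\delta\mathcal K,\delta R,\delta S$ have no poles.

In a local frame of $S$, a frame $c$ of $L$ satisfies $Hc=0$. Hence $\dot Hc=-H\dot c$. Since $\dot\gamma=0$, the matrix $\dot H$ represents (8), so $\Phi$ vanishes on our variation. The tangent vector thus lies in $H^0(\mathcal T_3)$.

Real rational matrices which are independent over $\mathbb R$ are independent over $\mathbb C$. Each manifold therefore has dimension at most $1+\dim H^0(\mathcal T_3)$. By Proposition 9, this is at most $\dim\mathcal M$ plus the number (10).

(iii) Almost every fiber of the projection to $\mathcal M$ then has dimension at most (10). Minimal realizations map submersively onto $\mathcal M$, so the conclusion holds for generic $(A,B,C,D)$. ∎

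We can now state the threshold.

THEOREM 11. *If $n>n_*$, then for all $n_w,n_z\ge1$ a generic plant has no stabilizing controller of order at most $k$ with an all-pass closed loop. If $n_w\ge q$ and $n_z\ge p$, the following are equivalent.*

(a) $n\le k(p+q-1)+pq$.

(b) *On a nonempty open set of plants, the infimum (2) is attained and every optimal closed loop is all-pass.*

(c) *The plants having a stabilizing controller of order at most $k$ with an all-pass closed loop form a set of positive measure.*

*Proof.* For $r=1$ the number (10) is $n_*-n$, and it is smaller for lower controller orders. So if $n>n_*$, Theorem 10 excludes nonzero all-pass closed loops for almost every plant.

If $T(P,K)=0$, adding $e_1e_1^\top$ to $D_{11}$ produces a nonzero all-pass closed loop. The plants admitting $T=0$ thus lie in a translate of the same null set. This proves the first assertion and the implication from (c) to (a). Theorem 6 shows that (a) implies (b), and clearly (b) implies (c). ∎

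*Remark.* Statement (b) concerns an open set of plants. We do not claim that this set is dense. We also do not claim that (10) is attained by optimal controllers when $r\ge2$.

## 7. Consequences for eigenvalue optimization

The first formulation of synthesis in [2] replaces the norm by a maximum over a finite set $\Omega$ containing the active frequencies. For a generic plant with $n>n_*$, Theorem 11 shows that such a set exists at every stabilizing controller of order at most $k$. For the plants of Theorem 6, it exists at no optimal controller.

The second formulation uses a closed-loop realization $(A_c,B_c,C_c,D_c)$ with $N$ states and the matrix

$$\mathcal B(K,X,\gamma)=\begin{bmatrix}A_c^\top X+XA_c&XB_c&C_c^\top\\B_c^\top X&-\gamma I&D_c^\top\\C_c&D_c&-\gamma I\end{bmatrix}.$$

Here flatness appears as a large eigenvalue multiplicity. The proof uses the rank-one decomposition of Rantzer [14]; see also [20].

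COROLLARY 12. *In the setting of Theorem 6, let $k\le n-1$, $P\in\mathcal U$, and $\gamma=\gamma_k(P)$, and let $K$ be optimal. If $X$ is symmetric and $\mathcal B(K,X,\gamma)\preceq0$, then the maximum eigenvalue of this matrix is zero and has multiplicity at least $n+k+1$.*

*Proof.* (i) To a peak at $s=j\omega$ associate $\xi=(x,w,z)$, where $x=(j\omega I-A_c)^{-1}B_cw$, and $x=0$ if $\omega=\infty$. Then $\xi^H\mathcal B\xi=0$, so $\mathcal B\xi=0$. For finite $\omega$ the first block row gives $x^HX=z^HC_c(j\omega I-A_c)^{-1}$. Varying $K$ with $X$ and $\gamma$ fixed, we obtain in all cases

$$\xi^H\dot{\mathcal B}\xi=2\operatorname{Re}z^H\dot Tw .$$

Condition (3) therefore depends only on the real matrix $G=\int\xi\xi^Hd\mu$.

(ii) Take a multiplier and write $G=\Xi\Xi^\top$, where $\Xi$ is real with $\rho=\operatorname{rank}G$ columns. These columns lie in $\ker\mathcal B$. Let $\Xi_x,\Xi_w$ be the first two blocks of $\Xi$, and put $F=A_c\Xi_x+B_c\Xi_w$. Then $F\Xi_x^\top+\Xi_xF^\top=0$. Hence

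$$\Xi_x-F=(\Xi_x+F)O$$

for some real orthogonal $\rho\times\rho$ matrix $O$.

Let $o_i$ be orthonormal eigenvectors of $O$, with eigenvalues $\zeta_i$. The vector $\Xi o_i=(x,w,z)$ satisfies $A_cx+B_cw=j\omega_ix$ at the frequency corresponding to $\zeta_i$, or $x=0$ if $\zeta_i=-1$. As it lies in $\ker\mathcal B$, it also satisfies $Tw=\gamma z$ at that frequency, and $\|z\|=\|w\|$. After normalization it is the vector of a peak.

The decomposition $G=\sum_i(\Xi o_i)(\Xi o_i)^H$, averaged with its conjugate, thus gives a multiplier whose frequencies are eigenvalues of $O$. Theorem 6(b) implies $\rho\ge N+1$. ∎

*Remark.* The number of eigenvectors kept in the spectral bundle is chosen heuristically in [2, section 10.1.1]. At the points of Corollary 12, fewer than $n+k+1$ vectors cannot span the leading eigenspace. This applies to open sets of static output feedback problems whenever $pq\ge n$, $n_w\ge q$, and $n_z\ge p$.

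## 8. Examples

**8.1. A static controller.** The smallest instance of Theorem 6(c) has $n=2$, $k=0$, $p=1$, and $q=2$. With $\Lambda_1=\{-2\}$ and $K=(K_1,K_2)$, the closed loop of $P^\epsilon$ is

$$T=\big(\zeta K_1,\ \ 1+\zeta(\epsilon+K_1+(\zeta+2)K_2)\big).$$

For static $K$, put $c_1=\epsilon+K_1+2K_2$ and $c_2=K_2$. Then

$$\|T\|_\infty^2=(c_1-2c_2-\epsilon)^2+\max_{\mathbb T}|1+c_1\zeta+c_2\zeta^2|^2 .$$

The maximum is at least $1+2\max_{\mathbb T}\operatorname{Re}(c_1\zeta+c_2\zeta^2)\ge1+\eta\|c\|$ for a constant $\eta>0$. For small $|\epsilon|$ the unique static optimum is therefore $K=(-\epsilon,0)$. Its closed loop $(-\epsilon\zeta,1)$ has the constant gain $\sqrt{1+\epsilon^2}$. The first-order controller $(0,-\epsilon/(\zeta+2))$ achieves the gain 1.

For small $\epsilon\neq0$, both the flatness of the static optimum and the gap survive every sufficiently small perturbation of $(A,B,C,D)$.

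**8.2. Dimensions of benchmark problems.** Table 1 evaluates the threshold for the designs in [2, section 10]. All five dynamic designs satisfy (1), and so does the static design for the chemical reactor. The table concerns $n,k,p,q$ only and makes no assertion about the optimal controllers of these particular plants. It shows that (1) includes controller orders used in practice.

TABLE 1. *The threshold $n_*$ for the designs in* [2].

| Plant | $n$ | $\{p,q\}$ | Static design: $n_*$ | Dynamic design: $k$ | Dynamic design: $n_*$ |
|---|---|---|---|---|---|
| Helicopter | 4 | 1, 2 | 2 | 2 | 6 |
| Chemical reactor | 4 | 2, 2 | 4 | 2 | 10 |
| Airplane | 9 | 1, 5 | 5 | 1 | 10 |
| Piezoelectric actuator | 5 | 1, 3 | 3 | 2 | 9 |
| Coupled springs | 20 | 2, 10 | – | 4 | 64 |
| Distillation tower | 82 | 4, 4 | 16 | – | – |
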